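# Battery Regulation Under Nonconvex Cycle Aging: Two Spare Strings per Nonconvex Interval Replace Foresight

Claude

*Autonomous unpublished manuscript*

**Abstract.** A battery following a regulation signal can match a controller with perfect foresight, up to a constant, if its rainflow cycle stress function is convex. Fitted stress functions need not be convex. This paper treats continuous nondecreasing functions of cycle depth, for a plant of identical modules that faces constant penalty prices and never opposes or exceeds the instruction. The governing quantity is the number $g$ of intervals, below the most profitable depth, on which the stress function lies above its convex envelope. Call a group of modules rated for the peak instruction a string. For finite $g$, we give an online policy that uses $2g$ spare strings and earns the perfect-foresight profit of the original plant, up to a constant independent of the duration. For sufficiently large plants and a worst-case stress function, no policy can do so with one module fewer. Without spares, a plant of $s$ strings can guarantee in expectation the fraction $s/(s+2g)$ of its perfect-foresight profit, again up to a constant. In the worst case this fraction is optimal to first order in $g/s$, and always within a factor of five. Finally, a single battery admits sublinear regret if and only if $g=0$.

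## I. Introduction

A battery in a pay-for-performance regulation market receives a new power instruction every few seconds. Ignoring the instruction incurs a penalty, and following it wears the cells. The wear depends on the depths of the resulting cycles, which are not known when the decision is made. Xu, Shi, Kirschen and Zhang [1] showed that this lack of information can be almost free: a threshold policy stays within a constant of the offline optimum for every signal and every duration.

Their theorem assumes that wear is convex in cycle depth. This assumption decides what good control looks like. Under convex aging, shallow cycles are the cheapest way to deliver energy, and the controller need only stop cycles from growing too deep. Under nonconvex aging, a cycle can also be too shallow. A controller that begins a cycle should then finish it, while the signal may ask it to turn back.

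This paper determines what foresight is worth when convexity is dropped. We keep the constant prices and depth-based aging of [1], as well as its restriction to responses that neither oppose nor exceed the instruction. The plant consists of identical modules, grouped into strings that can each carry the peak instruction. A single battery is one string. Let $g$ be the number of nonconvex intervals, defined in Section IV and assumed finite in the first three results.

1. An explicit online policy with $2g$ spare strings has bounded regret against the offline plant without spares.
2. The number $2g$ is exact, for sufficiently large plants and the worst stress function.
3. Without spares, a randomized policy for $s$ strings earns the fraction $s/(s+2g)$ of the offline profit, up to a constant. This is worst-case optimal to first order in $g/s$, and within a factor of five for all $g$ and $s$.
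4. For a single battery and each given stress function, sublinear regret is possible exactly when the function is convex up to the most profitable depth.

The key observation is that a half cycle inside a nonconvex interval is a commitment to one direction. A plant never needs more than two such commitments per interval, and a signal can force it to pay for both.

Section II reviews earlier work and Section III gives the model. Section IV presents the policy and the theorems, Section V works through an example, and Section VI concludes. The proofs are in the appendix.

## II. Background and Literature Review

The threshold policy of [1] was developed further in [2], which also proves that a convex stress function gives a convex rainflow cost, and in [3], which adds market bidding. All three regret bounds assume strict convexity. It is noted in [3] that the policy can be implemented for any increasing stress function, although its optimality depends on convexity. Reinforcement learning has since been applied to rainflow costs for one battery [4] and for fleets [5], with performance assessed by simulation. We know of no earlier worst-case guarantee for online regulation under general nonconvex rainflow aging.

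Nonconvexity occurs in widely used models. The lithium manganese oxide (LMO) stress function of [6] grows roughly as the square root of depth for shallow cycles. Per unit of energy, a cycle of depth 1% then causes about three times the wear of a cycle of depth 32%.

Several ingredients of this paper have precedents. The layer representation of rainflow counting is the continuous form of the depth segments of [7], and reflects the relation between rainflow counting and hysteresis [8]. Dual-battery schemes for wind farms charge one battery while discharging another, and exchange their roles to avoid partial cycles [9]. Our policy applies that idea within every nonconvex interval. Keeping one unfinished unit per class also resembles bounded-space bin packing [10]. Comparison with a smaller offline system [11], random selection among simulated solutions [12], and lower bounds from random inputs [13] are standard in online algorithms. The contributions here are the guarantee for general stress functions and the matching impossibility results.

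## III. Models for the Plant and the Market

### A. Battery Operations

There are $T$ control steps of duration $\tau$. The plant has $N$ identical modules, each with usable energy $E$, power rating $P$, and efficiencies $\eta_{\rm c},\eta_{\rm d}\in(0,1]$. All modules start from the same state of charge (SoC) $x_0$. Module $i$ obeys

$$
x_{i,t}-x_{i,t-1}=\frac{\tau}{E}\Big(\eta_{\rm c}c_{i,t}-\frac{d_{i,t}}{\eta_{\rm d}}\Big),\qquad 0\le x_{i,t}\le1,\qquad 0\le c_{i,t},d_{i,t}\le P. \tag{1}
$$

The instruction satisfies $|r_t|\le kP$ for a known positive integer $k$, with positive values requesting charge. As in the appendix of [1], responses satisfy

$$
\sum_i c_{i,t}\le[r_t]^+,\qquad \sum_i d_{i,t}\le[-r_t]^+. \tag{2}
$$

This excludes counter-regulation and transfers between modules, for online and offline controllers alike. The single battery of [1] is the case $N=k=1$.

### B. Cycle Counting and Degradation Cost

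Cycles are counted separately for each module by the four-point rainflow rule. Whenever three successive ranges between extrema satisfy $\Delta_1\ge\Delta_2\le\Delta_3$, a full cycle of depth $\Delta_2$ is recorded and its two extrema are deleted. The ranges that finally remain are half cycles.

A full cycle of depth $u$ costs $ER\Phi(u)$, where $R>0$ is the cell replacement price. A half cycle costs half as much. Throughout, the stress function $\Phi:[0,1]\to\mathbb R_+$ is continuous and nondecreasing, with $\Phi(0)=0$. We write $J_{\rm cyc}$ for the total aging cost.

### C. Market Settlement Model

Unmet charge and discharge instructions are penalized at constant prices $\theta\ge0$ and $\pi\ge0$. The *profit* of a schedule is its saving relative to an idle plant:

$$
\Pi=\tau\sum_{i,t}(\theta c_{i,t}+\pi d_{i,t})-J_{\rm cyc}. \tag{3}
$$

Differences in profit are therefore the optimality gaps studied in [1]. The net gain from a full cycle of depth $u$ is

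$$
G(u)=pu-ER\Phi(u),\qquad p=E(\theta/\eta_{\rm c}+\pi\eta_{\rm d}). \tag{4}
$$

We also put $K=p+ER\Phi(1)$.

### D. Optimization Problem

Let $\Pi_n^*(\mathbf r)$ be the largest profit of an $n$-module plant that knows the signal $\mathbf r$ in advance. An *online policy* chooses step $t$ using only $r_1,\dots,r_t$ and possibly its own random choices. The signal does not depend on those choices.

If the policy operates $N$ modules and earns $\Pi_N(\mathbf r)$, its *regret against $n$ modules* is $\Pi_n^*(\mathbf r)-\mathbb E\,\Pi_N(\mathbf r)$. The regret is *sublinear* if, for every $\delta>0$, there is a constant $C$ such that it is at most $\delta T+C$ for all $T$ and all signals.

## IV. Proposed Online Control Policy

### A. Control Policy Formulation

Let $\hat u$ be the smallest maximizer of $G$ on $[0,1]$. For strictly convex $\Phi$ this is the threshold of [1], limited to the usable range. Let $\hat G$ be the least nondecreasing concave function on $[0,1]$ with $\hat G\ge G$, and define

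$$
S=\{u\in[0,\hat u]:G(u)=\hat G(u)\}.
$$

The set $S$ is closed and contains $0$ and $\hat u$. The components of $[0,\hat u]\setminus S$ are the *nonconvex intervals*, or *gaps*, and $g$ is their number. They are the intervals on which $\Phi$ exceeds its convex envelope over $[0,\hat u]$. Thus $g=0$ exactly when $\Phi$ is convex on $[0,\hat u]$.

The function $\hat G$ is affine on each gap, strictly increasing on $[0,\hat u]$, and constant beyond $\hat u$. It satisfies $\hat G(u)\le pu$, so $0\le\hat G-G\le K$.

The policy groups the modules into *strings* of $k$ modules that move together. One string can carry any instruction, so every division of an instruction among strings respects the power ratings.

For each string, the controller labels every depth $y\in(0,1)$ as a full or empty *layer*. Charging fills the shallowest empty layers, and discharging empties the shallowest full layers. The measure of the full layers equals the SoC. A string that stops partway through a gap is *locked* in its direction of travel. It may not move the other way until it has finished that gap.

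> **Algorithm 1: Proposed control policy**
>
> *Start-up.* Until the plant is empty, ignore charge instructions and follow discharge instructions as fully as possible, using all strings equally. No string is locked when start-up ends.
>
> *For each later instruction $r_t>0$:*
>
> 1. Set $\rho=\tau\eta_{\rm c}r_t/(kE)$. Call a string *eligible* unless it is locked for discharging.
> 2. Find the largest $y^*\in S$ such that the empty layers in $(0,y^*)$, summed over eligible strings, have measure at most $\rho$. Fill all of them.
> 3. If $y^*<\hat u$ and part of $\rho$ remains, spend it in the gap that begins at $y^*$. Fill this gap in one eligible string at a time, beginning with the string already locked there, if any.
>
> *For each later instruction $r_t<0$:* set $\rho=\tau|r_t|/(\eta_{\rm d}kE)$ and proceed symmetrically, exchanging full with empty and charging with discharging.

The measure in step 2 is continuous in $y^*$. Hence, if step 3 is reached, $y^*$ is the lower end of a gap, and that gap has room for the remainder. The policy uses no forecast and solves no scheduling problem.

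### B. Optimality Gap to the Offline Problem

**Theorem 1.** *Suppose there are $g<\infty$ gaps. Let $N$ be a multiple of $k$ with $N\ge n+2gk$. For every initial SoC, duration and signal, Algorithm 1 satisfies*

$$
\Pi_N(\mathbf r)\ge\Pi_n^*(\mathbf r)-6NK .
$$

*This remains true if the offline plant has no power limits and its gain function is improved from $G$ to $\hat G$.*

After start-up, the policy completes cycles only at depths in $S$, where the true gain equals $\hat G$. At most $g$ strings are unavailable for charging, and at most $g$ for discharging. The other strings supply the working range of the offline plant.

The spare energy capacity is $2g$ times the peak instruction $kP$ times the module duration $E/P$. It does not grow with $n$. For $g=0$ no spares are needed, and Theorem 1 recovers the bounded regret of [1], with a cruder constant.

The next theorem shows that the number of spares cannot be reduced, even by controlling every module separately.

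**Theorem 2.** *Let $g,k\ge1$, and let $n>4g^2k^2$ be a multiple of $k$. There are a stress function, prices and a power rating, giving exactly $g$ gaps with lossless modules, for which no online policy with fewer than $n+2gk$ modules has sublinear regret against $n$ modules. This includes randomized policies.*

### C. Operation Without Spares

Fix $g$, $k$ and a multiple $N$ of $k$. Let $\gamma^*$ be the supremum of the numbers $\gamma$ with the following property: every instance with $g$ gaps admits an online policy and a constant $C$ such that $\mathbb E\,\Pi_N\ge\gamma\Pi_N^*-C$ for all signals.

**Theorem 3.** *Let $1\le g<\infty$ and $\kappa=2gk/N$. Then*

$$
\frac1{1+\kappa}\le\gamma^*\le\min\Big\{1,\ \frac{1+\kappa^2}{1+\kappa},\ \frac4\kappa\Big\}.
$$

*The lower bound holds with $C=6NK$. In particular, $\gamma^*=1-\kappa+O(\kappa^2)$ as $\kappa\to0$, and $\gamma^*\le5/(1+\kappa)$ always. For a single battery, $1/(2g+1)\le\gamma^*\le2/g$.*

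The policy behind the lower bound simulates Algorithm 1 with $2g$ additional strings. Before operation it selects $N/k$ of the simulated strings uniformly at random, and the real strings copy them.

The impossibility statements above concern worst-case stress functions. The last theorem applies to each stress function individually.

**Theorem 4.** *Let $N=n=k=1$, and fix any stress function, prices, efficiencies and power rating as in Section III. If $\Phi$ is convex on $[0,\hat u]$, then Algorithm 1 has regret at most $6K$. Otherwise no online policy, deterministic or randomized, has sublinear regret.*

## V. Numerical Example

The values in this section follow from closed-form expressions and involve no simulation.

### A. Setting

Take the LMO depth stress function of [6], with its exponent rounded to $-1/2$:

$$
\Phi(u)=\frac1{a_1u^{-1/2}-a_2},\qquad a_1=1.40\times10^5,\quad a_2=1.23\times10^5 .
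$$

It is concave below $(a_1/(3a_2))^2\approx0.14$ and convex above. The lifetime throughput $u/\Phi(u)=a_1\sqrt u-a_2u$ is largest at $h=(a_1/(2a_2))^2\approx0.32$.

Let the modules be lossless, with $R=300$ USD/kWh and $\theta=\pi=10$ USD/MWh. Then $\hat u\approx0.73$ and $S=\{0\}\cup[h,\hat u]$, so $g=1$.

### B. Comparison With the Threshold Policy

Consider three strings, and a signal that alternately requests charge and discharge equal to 1% of the plant's capacity. Each MWh charged and discharged avoids 20 USD of penalties.

The threshold policy, applied to the plant as one battery, follows every cycle. Aging costs 23.5 USD/MWh, so the plant loses 3.5 USD/MWh. By the last sentence of Theorem 1, with $n=k$, Algorithm 1 earns $G(h)/(Eh)\approx12.5$ USD/MWh in the long run. No schedule has a higher long-run rate, because $h$ maximizes $G(u)/u$.

### C. Guarantees for Arbitrary Signals

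With $g=1$ and modules of 15-minute duration, Theorem 1 requires 0.5 MWh of spare capacity per MW of peak instruction. Without spares, Theorem 3 gives the fractions of offline profit in Table I. Its last column concerns the worst one-gap instance, which need not be the LMO curve.

**Table I. Fraction of offline profit without spares, $g=1$**

| Energy per MW of peak instruction | Strings | Guaranteed | Upper bound on $\gamma^*$ |
|---|---|---|---|
| 1 MWh | 4 | 0.667 | 0.833 |
| 2 MWh | 8 | 0.800 | 0.850 |
| 4 MWh | 16 | 0.889 | 0.903 |

## VI. Conclusion

In the model studied here, convexity up to the most profitable depth is exactly the condition under which a single battery can dispense with foresight. When it fails, two spare strings per gap restore bounded regret, and in the worst case no smaller reserve does. Without spares, the worst-case value of foresight is governed by $\kappa=2gk/N$.

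The model assumes identical modules and constant prices. It omits aging caused by current rate or mean SoC. The current-rate omission matters in practice, because the policy may operate one string at its full rating. The exact value of $\gamma^*$ between the bounds of Theorem 3 remains open.

## Appendix

### A. Model Reformulation

We attach layers to every module of every schedule, online or offline. Initially the layers $(0,x_0)$ are full. Each step is viewed as a continuous monotone move. A change in a layer's state is a *flip*, and $f(y)$ is the number of flips of layer $y$. Statements about layers may fail at finitely many depths, which does not affect the integrals below.

A *front* is a boundary between full and empty layers. Its direction is charging if the layers just shallower than it are full, and discharging otherwise. The layer rule gives three facts.

- **(F1)** Only the shallowest front moves. It moves deeper, at the speed of the SoC, when the module moves in its direction. If the module moves the other way, or has no front, a new front is born at depth $0$.
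- **(F2)** A front ends on reaching depth $1$ or on meeting the next front. That next front has the opposite direction and ends with it. Fronts that survive the horizon are assigned their last position as their final depth.
- **(F3)** After a monotone move of length at least $u$, all layers in $(0,u)$ have the corresponding state. A reversal of length $u$ and a return of length $u$ then flip exactly these layers twice and restore the state.

Each front sweeps the layers from $0$ to its final depth $u$, except that the initial front starts at $x_0$. If $x_0\in\{0,1\}$, regard the initial front as ending immediately. For continuous $\psi$ of bounded variation with $\psi(0)=0$, it follows that

$$
L_\psi:=\frac12\int_0^1f\,d\psi=\frac12\sum_{\text{fronts}}\psi(u)-\frac12\psi(x_0). \tag{5}
$$

**Lemma 1.** *Between two consecutive flips of layer $y$, there is a time interval over which the SoC changes by $y$ in the direction of the second flip.*

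**Lemma 2.** *The profit of any module differs from its $L_G$ by at most $K/2$.*

*Proof for Lemma 1.* Suppose the first flip fills $y$, so that $(0,y)$ is then full. Take the last moment before the second flip at which $(0,y)$ is full. From then until the second flip no deeper layer changes: filling one requires $(0,y)$ to be full, and emptying one requires $y$ to be empty. At the second flip $(0,y)$ is empty, so the SoC has fallen by $y$. The other case is symmetric. ∎

*Proof for Lemma 2.* Total upward and downward SoC movements differ by at most $1$, and their sum is $\int f\,dy$. The avoided penalty therefore differs from $\frac p2\int f\,dy$ by at most $p/2$.

Let $\chi(y)$ count the rainflow half cycles deeper than $y$, with full cycles counted twice. The aging cost is $\frac{ER}2\int\chi\,d\Phi$, so it suffices to show $|f-\chi|\le1$. By (F3), deleting a four-point cycle of depth $u$ lowers both $f$ and $\chi$ by $2$ on $(0,u)$ and changes nothing else. We may thus assume that only half cycles remain.

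Their depths first increase and then decrease, so those deeper than $y$ form a consecutive block. Before the block, or throughout if it is empty, the SoC stays in an interval shorter than $y$. By Lemma 1, layer $y$ flips at most once there. The first half cycle of the block flips $y$ at most once, and each later one flips it exactly once. After the block, each half cycle is no deeper than its predecessor and flips only layers shallower than its own depth. Hence $|f(y)-\chi(y)|\le1$. ∎

### B. Proof for Theorem 1

**Lemma 3.** *After start-up, Algorithm 1 has the following properties.*

*(a) At the end of each step, all fronts lie in $S$, except the shallowest front of each locked string. Every front that ends during a step ends in $S$.*

*(b) At most $g$ strings are locked in each direction.*

*(c) Let $h\in S$. In a charging step, either layers in $(0,h)$ absorb the whole instruction, or $(0,h)$ ends full in every eligible string. The symmetric statement holds for discharging.*

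Define a measure $\nu$ on $(0,1]$ by letting $\nu((y,1])$ be the right derivative of $\hat G$ at $y$. It has mass at most $p$, is concentrated on $S$, and satisfies $\hat G(u)=\int\min(u,h)\,\nu(dh)$.

Fix $h\in S$. Let $Z$ be the measure of full layers in $(0,h)$, summed over the online modules, and put $Q_h=\sum_t|\Delta Z_t|$. Define $Z^*\in[0,nh]$ and $Q_h^*$ in the same way for any offline schedule. All modules move in the same direction within a step, so

$$
\sum_{\text{modules}}L_{\hat G}=\frac12\int Q_h\,\nu(dh), \tag{6}
$$

and likewise offline.

Put $D=Z-gkh-Z^*$. We claim that every step after start-up satisfies

$$
\Delta|D|\le|\Delta Z|-|\Delta Z^*|. \tag{7}
$$

If $|\Delta Z|\ge|\Delta Z^*|$, the right side equals $|\Delta D|$ and (7) holds. Otherwise the online layers in $(0,h)$ have not met the whole instruction.

- In a charging step, Lemma 3 gives $Z\ge(N-gk)h$ at the end. Thus $D$ decreases and ends nonnegative.
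- In a discharging step, it gives $Z\le gkh$ at the end. Thus $D$ increases and ends nonpositive.

In both cases (7) holds with equality.

The discharge instructions before the last step of start-up total at most $N$ in SoC units, since they are followed in full. During start-up the offline plant therefore discharges at most $N+n\le2N$ and charges at most $3N$. When start-up ends, $|D|\le N$. Summing (7) gives $Q_h\ge Q_h^*-6N$, which also holds if start-up never ends. By (6), the online total of $L_{\hat G}$ is at least the offline total minus $3NK$.

Now apply (5) to $\hat G-G$, which takes values in $[0,K]$. Each offline module has $L_G\le L_{\hat G}+K/2$. In an online module the initial front has final depth $x_0$. At most two other fronts have final depth outside $S$, namely the start-up front and a final locked front. Hence $L_G\ge L_{\hat G}-K$ online.

With Lemma 2, the regret is at most $3NK+\frac32NK+nK\le6NK$. The offline power limits were not used. The offline estimates also hold for the gain $\hat G$, whose stress function $(pu-\hat G(u))/(ER)$ is continuous, nondecreasing and at most $\Phi$. ∎

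*Proof for Lemma 3.* There are no fronts when start-up ends. Proceed by induction, and by symmetry consider a charging step.

Each eligible string adds an interval $(0,y')$ to its full layers. Here $y'\in S$, except in at most one string, where $y'$ lies in the gap of step 3. The only possible new front position is $y'$, and a front there is the shallowest one. A front that ends does so at $1=\hat u\in S$, or at a discharging front of an eligible string, which lies in $S$ by induction. This proves (a).

A new string becomes locked in a gap only after the previous string with that lock has finished the gap. Each gap therefore holds at most one lock per direction, proving (b).

If $y^*\ge h$, step 2 fills $(0,h)$ in every eligible string. If $y^*<h$, the whole instruction is spent in $(0,y^*)$ and possibly in the gap beginning at $y^*$. That gap ends no deeper than $h$, because $h\in S$. This proves (c). ∎

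### C. Proof for Theorems 2 and 3

Both impossibility results use one family of stress functions. Take $\tau=E=R=\eta_{\rm c}=\eta_{\rm d}=1$ and $x_0=0$. For a large integer $m$, set $h_0=0$ and

$$
h_j=m^{-2(g+1)(g+1-j)},\qquad \sigma_j=m^{2g(g+1-j)},\qquad \mu_j=h_j/m\qquad(1\le j\le g+1).
$$

Let $P=\mu_1$. Let $H$ be the concave function with $H(0)=0$ and slope $2\sigma_j$ on $(h_{j-1},h_j)$. Define

$$
S=\{h_0,\dots,h_{g-1}\}\cup[h_g,1],\qquad G(u)=H(u)-\frac8P\operatorname{dist}(u,S).
$$

Choose $p$ larger than the Lipschitz constant of $G$, and put $\theta=\pi=p/2$ and $\Phi(u)=pu-G(u)$. Then $\Phi$ is continuous and increasing, $\hat G=H$ and $\hat u=1$. The gaps are $(h_{j-1},h_j)$ for $1\le j\le g$.

Below, $o(1)$ refers to $m\to\infty$ with $g,k,n,N$ fixed, uniformly over policies and durations. Terms $O(1)$ may depend on $m$ but not on the duration. The parameters satisfy

$$
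\sigma_jh_j=m^{-2(g+1-j)},\qquad 2\sigma_jh_j\le H(h_j)\le(2+o(1))\sigma_jh_j,\qquad \sigma_{j-1}\mu_j\ge m\quad(j\ge2). \tag{8}
$$

For $j\le g$, call $I_j=[\mu_j,h_j-\mu_j]$ the *core* of gap $j$. A front is *aborted* if its final depth lies in a core. Every core has distance at least $P/2$ from $S$. By (5), a module with $B$ aborted fronts satisfies

$$
L_G\le L_H-2B. \tag{9}
$$

**Lemma 4.** *Let $n$ be a positive multiple of $k$. For each $M$ there is a random signal, of expected length proportional to $M$, such that every online policy with $N$ modules satisfies*

$$
\mathbb E\,\Pi_N\le\big(N+4g^2k^2/n+o(1)\big)M+O(1),
$$

*while $\mathbb E\,\Pi_n^*\ge(n+2gk-o(1))M-O(1)$.*

**Lemma 5.** *Let $N\ge k$. There is a number $w>0$, depending on $m$, such that for each $M$ some random signal gives*

$$
\mathbb E\,\Pi_N\le(N+o(1))wM+O(1)
$$

*for every online policy, while $\mathbb E\,\Pi_N^*\ge(gk/2-o(1))wM-O(1)$.*

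For Theorem 2, apply Lemma 4 with $N=n+2gk-1$. Smaller plants are covered by leaving modules idle. The expected regret is at least $(1-4g^2k^2/n-o(1))M-O(1)$. For large fixed $m$, this grows linearly in the expected duration, which rules out sublinear regret.

For the lower bound of Theorem 3, simulate Algorithm 1 on $N+2gk$ modules and retain $N/k$ strings uniformly at random. Their responses satisfy (1) and (2). Profit is additive over strings, and each is retained with probability $1/(1+\kappa)$. Theorem 1 gives

$$
\mathbb E\,\Pi_N\ge\frac{\Pi_N^*-6(N+2gk)K}{1+\kappa}=\frac{\Pi_N^*}{1+\kappa}-6NK .
$$

For the upper bounds, average a proposed guarantee over the signal of Lemma 4 with $n=N$, or over that of Lemma 5. Let $M\to\infty$ and then $m\to\infty$. This gives $(1+\kappa^2)/(1+\kappa)$ and $4/\kappa$, respectively. The bound $1$ holds because $\Pi_N\le\Pi_N^*$ and the offline profit is unbounded. Finally, $\min\{1,4/\kappa\}\le5/(1+\kappa)$. ∎

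In proving the lemmas we may condition on the policy's random choices, and so assume that it is deterministic. By Lemma 2, we may replace profit by the sum of $L_G$ over modules. Every instruction will be $\pm kP$. The *volume* of a set of steps is the sum of their $|r_t|$.

*Proof for Lemma 4.* Put $A=n/k$.

**The signal.** There are $M$ periods. An odd period consists of phases $j=g,g-1,\dots,1$, followed by a *long swing* of charging with volume $n$. An even period has all signs reversed. We describe and analyze odd periods, the others being symmetric.

Phase $j$ alternates a charging stroke and a discharging stroke, each of volume $nh_j$. After each discharging step, the phase stops independently with probability $q_j=\sigma_jP<1$. Its expected discharge volume is $k/\sigma_j$. The expected numbers of discharging strokes begun and completed are both within $1$ of $1/(A\sigma_jh_j)$.

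**Offline profit.** In each completed pair of strokes, the offline plant moves its $A$ strings by $h_j$, one after another, and then moves them back. It ignores an unfinished pair. A completed pair earns $nG(h_j)\ge2n\sigma_jh_j$, so each phase earns at least $2k-o(1)$ in expectation. The plant follows the long swing from empty to full, earning $nG(1)/2\ge n$. This proves the offline bound.

**Marked modules.** Consider an online policy, and let $I_j'=[\mu_j,h_j-3\mu_j]$. We mark modules as follows. A module is *fresh* in phase $j$ if it was marked neither earlier in this period nor in the previous period. At the end of phase $j$, mark the fresh modules that flipped layers of $I_j'$ in its last step, keeping only $k$ if there are more.

Let $W_j$ be the set marked in phase $j$, and let $W$ be the disjoint union of these sets over the period. At most $2gk$ modules are not fresh.

The sum of $L_H$ awards a *credit* of $\sigma_j$ per unit of layers flipped in $(h_{j-1},h_j)$. We bound separately the inner credit, from $(0,h_g)$, and the outer credit, from $(h_g,1)$.

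**Inner credit.** Flips of a layer alternate. The inner credit of a period is therefore at most twice its credit on discharging steps, plus $NH(h_g)/2=o(1)$. The discharging credit in phase $j$ has four parts. In the second and third we use that each layer flips at most once per stroke.

- Layers deeper than $h_j$ give at most $\sigma_{j+1}k/\sigma_j=o(1)$ in expectation.
- Layers in $(0,h_j)\setminus I_j'$ give at most $N(H(h_{j-1})/2+4\sigma_j\mu_j)=o(\sigma_jh_j)$ per stroke, hence $o(1)$ in expectation.
- Layers of $I_j'$ in modules that are not fresh give at most $2gk\sigma_jh_j$ per stroke, hence at most $2gk/A+o(1)$ in expectation.
- Layers of $I_j'$ in fresh modules give $\sigma_j\sum_tY_t$, where $Y_t$ is their measure flipped in discharging step $t$.

The decision to stop after a step is independent of the history, including the response in that step. Thus $\mathbb E\,Y_{\rm last}=q_j\mathbb E\sum_tY_t$. Each module moves at most $P$ and the plant at most $kP$, so $Y_{\rm last}\le P|W_j|$. The fourth part consequently has expectation at most $\mathbb E|W_j|$. For each period,

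$$
\mathbb E[\text{inner credit}]\le2\,\mathbb E|W|+4g^2k/A+o(1). \tag{10}
$$

**Outer credit.** Call a period *regular* if, for each $2\le j\le g$, phases $j-1,\dots,1$ have total discharge volume at most $\mu_j$. By (8) and Markov's inequality, this has probability $1-o(1)$.

A module in $W_j$ had a discharging front in $I_j'$ during the last step of phase $j$. In a regular period this front advances by at most a further $P+\mu_j\le2\mu_j$, so it cannot leave $I_j$. If the module flips an outer layer in the long swing, then by (F1) the front has already ended. It was therefore aborted within this period.

Call a module's outer movement *main* if it occurs in the long swing of a period in which the module is unmarked. Call all its other outer movement *side* movement. The phases have expected volume $o(1)$ per period, and a module moves at most $1$ in a long swing. With $B$ the total number of aborted fronts, the expected side movement of the plant is thus at most $\mathbb EB+o(1)M$.

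Fix a module marked in $\ell$ periods. No two of them are consecutive, and long swings alternate in direction. After deleting these periods, the remaining long swings form at most $M-2\ell+2$ runs of equal direction. Within a run, main movement is at most $1$ plus the intervening side movement. Since $\sigma_{g+1}=1$, summing over modules gives

$$
\mathbb E[\text{total outer credit}]\le NM-2\sum_{\text{periods}}\mathbb E|W|+2N+2\,\mathbb EB+o(1)M. \tag{11}
$$

Sum (10) over periods, add (11), and apply (9). The terms in $W$ and $B$ cancel, leaving the stated bound. ∎

*Proof for Lemma 5.* **The signal.** Begin with a charging swing of volume $k$, said to have level $g+1$. Follow it with $M$ independent swings. Each has level $j\in\{1,\dots,g\}$ with probability $\lambda_j=w/(\sigma_j\mu_j)$, where $w$ normalizes the probabilities, and has an independent fair sign. A swing of level $j\le g$ lasts $\mu_j/P$ steps, so any one module moves at most $\mu_j$ in it.

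Let $M_j$ count the swings of level greater than $j$. Let $V_j$ be the sum of $\mu_l$ over swings of levels $l<j$. By (8),

$$
\sigma_jh_j\,\mathbb EM_j\le o(1)wM+1,\qquad \sigma_j\,\mathbb EV_j=o(1)wM. \tag{12}
$$

**Offline profit.** Use one string, and fill it in the initial swing. Construct the rest of its trajectory in the order $j=g,\dots,1$.

A level-$j$ *excursion* follows the next $m$ level-$j$ swings of one sign, and then the next $m$ of the opposite sign. Its first direction is opposite to the string's most recent move in a swing of higher level. Between consecutive higher-level swings, and after the last one, run excursions back to back. Omit the final unfinished excursion of each such interval. This omission is where foresight is used.

When it is inserted, each excursion reverses a preceding move of length at least $h_j$, because $\mu_{j+1}\ge h_j$. By (F3), it is feasible and adds $G(h_j)\ge2\sigma_jh_j$ per module. Each followed swing thus earns at least $\sigma_j\mu_j$.

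Given all levels, all higher-level signs and the earlier level-$j$ signs, a level-$j$ swing has the wanted sign with probability $1/2$. Omissions discard at most $2mM_j$ such swings. By (12), each level earns at least $(1/2-o(1))wM-O(1)$ per module in expectation. This proves the offline bound.

**Online profit.** Fix one online module. Let $B$ count its aborted fronts. Let $C_j$ count the fronts that *cross* $I_j$, meaning that their final depth exceeds $h_j-\mu_j$. Put $X=\sum_{j\le g}\sigma_jh_jC_j$.

An aborted front has $G(u)/2\le-1$. For $h_{j-1}\le u<\mu_j$ with $j\le g$, we have $G(u)\le H(h_{j-1})$, since $8/P\ge2\sigma_1$. Using $G\le H$ for the remaining fronts, (5) gives

$$
L_G\le X-B+(\text{total SoC movement}). \tag{13}
$$

The last term has expectation at most $1+o(1)wM$.

Before each random swing, list the fronts that lie in cores by increasing depth. If the list is nonempty, take its longest initial run with a common direction, and call the last front of that run the *leader*. The swing is *useful* if it has the leader's direction and its level is the index of the leader's core. Let $U_j$ count the useful swings of level $j$. There is at most one leader, and it is determined by the past. Hence

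$$
\mathbb E\sum_j\sigma_j\mu_jU_j\le wM/2. \tag{14}
$$

Fix $j$. A front that enters $I_j$ while a deeper front is there cannot pass it, and is aborted. Thus crossing fronts occupy $I_j$ at disjoint times, and never have a deeper front in $I_j$. They alternate in direction, since they produce the successive flips of a layer just beyond $I_j$.

Group the crossings into consecutive pairs. The *span* of a pair runs from the swing in which its first front enters $I_j$ to the swing in which its second front leaves. Different spans share no swing, because directions alternate.

Call a pair *clean* if its span contains no swing of level greater than $j$, no ending of a front in a core, and no entry into or exit from a deeper core. At most $M_j+2B+2\sum_{l>j}C_l$ pairs are not clean.

Throughout the span of a clean pair, the same fronts occupy the deeper cores. Choose the member $\varphi$ of the pair whose direction is opposite to the shallowest of these fronts. If there are none, choose either member.

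Suppose $\varphi$ is in $I_j$ at the start of a level-$j$ swing and moves during it. All shallower fronts must first end in that swing. Those of opposite direction end where they stand, so by cleanliness none lies in a core. Therefore $\varphi$ was the leader and the swing is useful.

The front $\varphi$ travels $h_j-2\mu_j$ through $I_j$, of which at most $\mu_j$ occurs in its entry swing. The rest occurs in useful level-$j$ swings or in swings of lower level. Summing over pairs,

$$
\frac{C_j-1}2\le\frac{\mu_jU_j+V_j}{h_j-3\mu_j}+M_j+2B+2\sum_{l>j}C_l .
$$

Multiply by $2\sigma_jh_j$, sum over $j$, and use (8), (12) and (14). This yields

$$
\mathbb EX\le(1+o(1))wM+o(1)(\mathbb EB+\mathbb EX)+O(1).
$$

For large $m$, (13) now gives $\mathbb EL_G\le(1+o(1))wM+O(1)$. Summing over the $N$ modules completes the proof. ∎

### D. Proof for Theorem 4

The convex case is Theorem 1 with $g=0$. Otherwise let $(\alpha,\beta)$ be a gap, and put $G^+(u)=\max_{v\le u}G(v)$. This function is continuous and nondecreasing, with $G\le G^+\le\hat G$. Since $\hat G$ is strictly increasing on $[0,\hat u]$, we have $G^+<\hat G$ on $(\alpha,\beta)$ and $G^+(\beta)>G^+(\alpha)$.

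Choose $a\in((\alpha+\beta)/2,\beta)$ close to $\beta$, and set $b=\alpha+\beta-a$. Because $\hat G$ is affine on the gap, both of the following numbers are positive:

$$
\delta_1=G(\alpha)+G(\beta)-G^+(a)-G^+(b),\qquad \delta_2=G^+(a)-G^+(b).
$$

**The signal.** Describe a run of instructions of one sign by the SoC change it requests, and split it into steps that respect the power rating. The signal consists of $M$ blocks

$$
+1,\ -1,\ +1,\ -a,\ +1,\ -\xi,
$$

where $\xi$ equals $b$ or $1$ according to an independent fair coin in each block.

**Offline profit.** The battery fills in the first run of each block, and performs a cycle of depth $\hat u$ in the next two runs.

- If $\xi=b$, it then discharges $a$, charges $\alpha$ and discharges $b$. With the next refill, this makes cycles of depths $\alpha$ and $\beta$. The block earns $F_b=G(\hat u)+G(\alpha)+G(\beta)$.
- If $\xi=1$, it performs the best cycle of depth at most $a$, and then another of depth $\hat u$. The block earns $F_1=2G(\hat u)+G^+(a)$.

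The offline profit is therefore at least $\sum_{\text{blocks}}F_\xi-O(1)$.

**Online profit.** By Lemma 2 and (5), the online profit is at most $L_{G^+}+O(1)$. By Lemma 1, the SoC trajectory contains at least $f(y)/2-1$ falls of size $y$, separated by rises of size $y$. A discharging run meets at most one of these falls. In particular, at most $M$ of them meet the second run of some block.

Consider the remaining falls. Let $\ell_1\le a$, $e$ and $\ell_2\le\xi$ be the amounts actually moved in the last three runs of a block, and put $v=\min\{\ell_1,e,\ell_2\}$. The largest fall available in this stretch is $\ell_1+\ell_2-v$. Two falls of size $y$, separated by a rise of size $y$, require $y\le v$, and three are impossible. Integrating against $dG^+$ bounds the online profit by

$$
\sum_{\text{blocks}}\big[G(\hat u)+G^+(v)+G^+(\ell_1+\ell_2-v)\big]+O(1).
$$

The quantity $v_0=\min\{\ell_1,e\}$ is fixed before the policy learns anything about $\xi$.

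- If $\xi=b$, concavity and monotonicity of $\hat G$ bound the bracket by $G(\hat u)+2\hat G((a+b)/2)=F_b$. If also $v_0>b$, then $v=\ell_2$, and the bracket is at most $F_b-\delta_1$.
- If $\xi=1$, the bracket is at most $2G(\hat u)+G^+(v_0)\le F_1$. If also $v_0\le b$, it is at most $F_1-\delta_2$.

Whichever $v_0$ the policy chooses, the block contributes expected regret at least $\frac12\min\{\delta_1,\delta_2\}$. Blocks have bounded length, so the regret is not sublinear. ∎
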